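\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KK}{\mathbb K}
\newcommand{\CC}{\mathbb C}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\nb}{\bar n}
\newcommand{\NN}{\mathbf N}
\newcommand{\aaa}{\mathbf a}
\newcommand{\FF}{\mathcal F}
\newcommand{\TT}{\mathcal T}
\newcommand{\UU}{\mathcal U}
\renewcommand{\AA}{\mathcal A}

\begin{document}

\title{One bit per delay:\\ preparing large Fock states in the photon box\\ under a long feedback delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a feedback with a delay of $d$ atoms can prepare the Fock state $\ket{\nb}$ in the photon box, starting from the coherent state with $\nb$ photons on average. The cavity is lossless and untruncated, the phase shift per photon is Diophantine with exponent $\tau$, and $\nb\to\infty$. If $d$ exceeds a fixed power of $\log\nb$, we prove that every causal feedback needs at least $(\frac12-o(1))\,d\log_2\nb$ atoms to reach any fixed positive mean fidelity. This holds whatever the number and the size of the pulses. If $d\ge \nb^{\tau}(\log\nb)^{2\tau+3}$, detection is ideal and the Ramsey phase at the target is $\pi/4$, a feedback with one bounded pulse per delay attains the bound. In that regime we find the optimal fidelity itself: it rises from $0$ to $1$ along a Gaussian distribution function, in an explicit window of order $d\sqrt{\log\nb}$. The constants come from the logarithmic potential of the arcsine law.
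\end{abstract}

\section{Introduction}

The photon box is a microwave cavity whose photon number is probed by a stream of atoms and corrected by coherent pulses. Feedback preparation of Fock states in this system was designed in~\cite{dotsenko} and demonstrated in~\cite{sayrin}. The atoms need time to reach the detector, so the controller always lacks the last $d$ outcomes.

Amini, Mirrahimi and Rouchon~\cite{AMR} compensate for this delay with a stochastic Smith predictor. For a truncated cavity, they prove almost sure convergence for every $d$, and negativity of the Lyapunov exponents at the target. Their simulations show that convergence slows down as $d$ grows. This raises the question of how much of the slowdown a better controller could remove.

Later results include imperfect detection with delays~\cite{automatica}, approximate stabilization without truncation~\cite{SMR}, and exponential stabilization in finite dimension~\cite{ABP}; see~\cite{review} for a recent survey. Limits on the fidelity of general feedback laws have been derived from decoherence~\cite{KY,OMG}. The cost of a delay has been evaluated for linear quantum systems~\cite{NKI}, for adaptive phase measurement~\cite{BW} and for rapid preparation of a qubit~\cite{CW}. None of these works bounds from below the time that an arbitrary delayed feedback needs in the photon box.

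We give such a bound for large targets and long delays, and show that it is sharp when the delay is long enough. Take the coherent initial state of amplitude $\sqrt{\nb}$, as in the simulations of~\cite{AMR}. Assume a lossless untruncated cavity, a Diophantine phase shift with exponent $\tau$, a Ramsey phase $\pi/4$ at the target, and $d\ge\nb^\tau(\log\nb)^{2\tau+3}$. Then the least number of atoms needed to reach a mean fidelity $F\in(0,1)$ is
\begin{equation}\label{eq:intro}
d\left(\tfrac12\log_2\nb+\frac{\pi\,\Phi^{-1}(F)+o(1)}{\sqrt3\,\log 2}\sqrt{\tfrac12\log_2\nb}\right),\qquad \nb\to\infty,
\end{equation}
where $\Phi$ is the standard normal distribution function. As a lower bound, \eqref{eq:intro} already holds for $d\ge(\log\nb)^{110\tau}$, for any Ramsey phase and for pulses of any size. So the controller receives $d$ binary outcomes during one delay, but it can remove only one bit from the photon number error.

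The mechanism is as follows. By the time an outcome can be used, the atoms in flight have scrambled the phase of the field. A pulse then multiplies the error $n-\nb$ by $1+x\cos\omega$, where $x$ is chosen and $\omega$ is uniform. The minimum over $x$ of $\E\log|1+x\cos\omega|$ is $-\log2$. This last optimization is an instance of the Shannon control capacity of Ranade and Sahai~\cite{RS}, and the idea of measuring an uncertain actuator in bits is theirs.

Our main task is to show that a quantum controller can do no better. It may send $d$ pulses per delay, each based on fresher data than the previous one. These pulses may be large and may cancel each other. Moreover the scrambling is incomplete: when $d$ is a power of $\log\nb$, many coherences between Fock states survive a whole delay.

Section~\ref{sec:model} describes the model. In Section~\ref{sec:open}, we write the open-loop dynamics as a random displacement and estimate its effect. Section~\ref{sec:lower} proves the lower bound (Theorem~\ref{thm:lower}), and Section~\ref{sec:upper} constructs the matching feedback (Theorem~\ref{thm:upper}). The classical results we use are recalled in the appendix.

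\section{The delayed Markov model}\label{sec:model}

We use the model of~\cite{AMR} on the full Fock space, with basis $(\ket n)_{n\ge0}$, annihilation operator $\aaa$ and number operator $\NN=\aaa^\dag\aaa$. Set
$$
D_u=e^{u\aaa^\dag-u^*\aaa},\qquad M_g=\cos(\varphi_0+\vartheta\NN),\qquad M_e=\sin(\varphi_0+\vartheta\NN),\qquad \varphi_n=\varphi_0+n\vartheta .
$$
At step $k$ a pulse $u_k\in\CC$ is applied and an atom crosses the cavity. The outcome $s_k\in\{g,e\}$ has probability equal to the denominator in
\begin{equation}\label{eq:model}
\rho_{k+1}=\frac{M_{s_k}D_{u_k}\rho_kD_{u_k}^\dag M_{s_k}}{\Tr\big(M_{s_k}D_{u_k}\rho_kD_{u_k}^\dag M_{s_k}\big)} .
\end{equation}
Let $\FF_k$ be generated by $s_0,\dots,s_{k-1}$. A \emph{feedback law with delay $d$} is any sequence such that $u_k=0$ for $k<d$, $u_k$ is $\FF_{k-d}$-measurable for $k\ge d$, and $|u_k|\le\bar\alpha$. Here $\bar\alpha\in(0,\infty]$ is fixed. In the notation of~\cite{AMR}, $u_k=\alpha_{k-d}$. The law may depend on $\rho_0$ and on the horizon. We study
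$$
F_k^*=\sup_{\text{laws}}\ \E\,\bra{\nb}\rho_k\ket{\nb}.
$$
Randomized laws do not increase $F_k^*$, since their fidelity is an average over deterministic laws. Also $F_k^*$ is nondecreasing in $k$, since a step without pulse preserves the mean fidelity.

Throughout the paper $\vartheta$ is fixed and, for some $c>0$ and $\tau\ge1$,
\begin{equation}\label{eq:dioph}
\operatorname{dist}\big(j\vartheta,\tfrac\pi2\mathbb Z\big)\ge c\,j^{-\tau}\qquad(j\ge1).
\end{equation}
Almost every $\vartheta$ satisfies this for every $\tau>1$. The value $\vartheta=1/5$ used in~\cite{AMR} satisfies it for some $\tau$, because $\pi$ has a finite irrationality measure~\cite{mahler}.

We let $\nb\to\infty$, and allow $\rho_0$, $\varphi_0$, $d$ and $k$ to depend on $\nb$. Put $R=\sqrt{\nb}$. The size of the initial error is a number $\Delta_0$ with $\nb^{\epsilon}\le\Delta_0\le R$, for a fixed $\epsilon>0$. Let $X_0=|n-\nb|$, where $n$ has law $\bra n\rho_0\ket n$. We use two conditions:
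\begin{itemize}
\item[(I1)] $\Delta_0/X_0$ is bounded in probability as $\nb\to\infty$;
\item[(I2)] $X_0/\Delta_0$ is bounded in probability as $\nb\to\infty$.
\end{itemize}
Both hold for the coherent state $D_R\ket0$ with $\Delta_0=R$, and for the Fock states $\ket{\nb\pm\Delta_0}$. We consider the horizons
\begin{equation}\label{eq:horizon}
\frac kd=\log_2\Delta_0+\frac{\pi\,(\zeta+o(1))}{\sqrt3\,\log2}\sqrt{\log_2\Delta_0},\qquad \zeta\in\mathbb R\text{ fixed}.
\end{equation}

In the estimates below $\nb$ is large enough, and $c,C$ denote positive constants that do not depend on $\nb$ or on the feedback law. The letter $\omega$ denotes a uniform angle.

\section{Open-loop dynamics}\label{sec:open}

\subsection{A random displacement}

Since $\cos\varphi_n\cos\varphi_m+\sin\varphi_n\sin\varphi_m=\cos((n-m)\vartheta)$, the Kraus map of~\eqref{eq:model} is
$$
\KK_u(\rho)=\frac12\sum_{\xi=\pm1}e^{i\xi\vartheta\NN}D_u\rho D_u^\dag e^{-i\xi\vartheta\NN}.
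$$
If $u_t,\dots,u_{t'-1}$ are $\FF_t$-measurable, then
\begin{equation}\label{eq:predict}
\E(\rho_{t'}\mid\FF_t)=\KK_{u_{t'-1}}\circ\dots\circ\KK_{u_t}(\rho_t).
\end{equation}
For a bounded real function $H$ of the photon number, write $H[\gamma]=D_\gamma^\dag H(\NN)D_\gamma$. Let $\xi_0,\xi_1,\dots$ be independent uniform signs, and $S_j=\xi_0+\dots+\xi_{j-1}$. Moving all rotations to the left of the displacements gives, for deterministic pulses,
\begin{equation}\label{eq:Gamma}
\Tr\big(H(\NN)\,\KK_{u_{L-1}}\circ\dots\circ\KK_{u_0}(\rho)\big)=\Tr\big(\rho\,\E H[\Gamma]\big),\qquad
\Gamma=\sum_{j<L}u_je^{-i\vartheta S_j}.
\end{equation}

Set $p_\gamma(n|m)=|\bra nD_\gamma\ket m|^2$. This law depends only on $|\gamma|$. It has mean $m+|\gamma|^2$ and variance $|\gamma|^2(2m+1)$. Since $H[\gamma e^{i\omega}]=e^{i\omega\NN}H[\gamma]e^{-i\omega\NN}$,
\begin{equation}\label{eq:twirl}
\E H[\gamma e^{i\omega}]\ \text{ is diagonal, with entries }\ \sum_nH(n)\,p_\gamma(n|m).
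\end{equation}

\begin{lem}\label{lem:lip}
If $|H(n+1)-H(n)|\le\lambda$ for all $n$, and $H$ is constant for $n\ge2\nb$, then
$\|H[\gamma]-H[\gamma']\|\le3\lambda R\,|\gamma-\gamma'|$.
\end{lem}
\begin{proof}
The commutator $[H(\NN),\aaa]$ is a weighted shift of norm at most $\lambda\sqrt{2\nb}$. So the derivative of $t\mapsto H[t\gamma]$ has norm at most $2|\gamma|\lambda\sqrt{2\nb}$. Finally, $H[\gamma]-H[\gamma']$ is unitarily equivalent to $H[\gamma-\gamma']-H[0]$.
\end{proof}

The next statement is a quantitative form of the well-known semiclassical limit of displaced Fock states.

\begin{prop}\label{prop:arcsine}
Let $x=2|\gamma|\sqrt m$, and let $n$ have law $p_\gamma(\cdot|m)$. If $1\le x\le m^{2/3}$, then
$$
\sup_t\big|\PP(n-m\le xt)-\PP(\cos\omega\le t)\big|\le Cx^{-1/5}.
$$
For fixed $x$ and $j$, $p_\gamma(m+j|m)$ tends to the squared Bessel function $J_j(x)^2$ as $m\to\infty$.
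\end{prop}
\begin{proof}
Take $\gamma>0$. The law of $n-m-\gamma^2$ is the spectral measure at $\ket m$ of $A=\NN-m+\gamma(\aaa+\aaa^\dag)$. Use the index $j=n-m$, and extend $A$ to $\ell^2(\mathbb Z)$ with diagonal entries $j$ and entries $\gamma\sqrt{(m+j+1)_+}$ between $j$ and $j+1$.

Let $A_0$ have zero diagonal and entries $x/2$ between neighbours. Its spectral measure at $\delta_0$ is the law of $x\cos\omega$. The vector $e^{itA_0}\delta_0$ has entries $i^jJ_j(xt)$, and $\sum_jj^2J_j(xt)^2=x^2t^2/2$. We have $|\sqrt{(m+j+1)_+}-\sqrt m|\le(|j|+1)/\sqrt m$ and $\gamma\le\sqrt m$. Hence $\|(A-A_0)e^{itA_0}\delta_0\|\le C(1+x|t|)$, and Duhamel's formula gives
$$
\|(e^{itA}-e^{itA_0})\delta_0\|\le C(|t|+xt^2).
$$
So the characteristic functions of $(n-m-\gamma^2)/x$ and $\cos\omega$ differ by at most $C(|t|+t^2)/x$.

The distribution function of $\cos\omega$ is $\frac12$-H\"older. Theorem~\ref{thm:esseen} with $T=x^{2/5}$ therefore bounds the distance between the distribution functions by $Cx^{-1/5}$. The shift $\gamma^2/x=x/(4m)\le x^{-1/2}$ adds at most $Cx^{-1/4}$.

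For the last claim, apply the same Duhamel argument to $\gamma(\aaa^\dag-\aaa)$ and its constant-coefficient version. The error is $O(1/m)$ for fixed $x$.
\end{proof}

\subsection{Anti-concentration}

We fix the following parameters:
\begin{equation}\label{eq:param}
h=\lceil\log\nb\rceil^2,\qquad \ell=\lceil h^{15\tau}\rceil,\qquad K=h^8\ell^2,\qquad \Delta_-=h^6,\qquad\Delta_+=\Delta_0/h^5 .
\end{equation}
We can afford an error $C/h$ per delay, because there are $O(\log\nb)$ delays. A \emph{segment} is a set of $\ell$ consecutive steps. Its \emph{weight} is the sum of the $|u_j|$ over the segment.

\begin{lem}\label{lem:mix}
(i) If $f$ is $\lambda$-Lipschitz on the circle, then $|\E f(\vartheta S_\ell)-\E f(\omega)|\le C\lambda/h^3$.

(ii) If $y>0$ and $z,\Gamma\in\CC$ satisfy $|z|,|\Gamma|\ge h^2y$, then
$\PP\big(\big|\,|z+\Gamma e^{-i\vartheta S_\ell}|-R\,\big|\le y\big)\le C/h$.
\end{lem}
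\begin{proof}
(i) Replace $f$ by its Fej\'er mean of order $J=\lceil\ell^{1/(4\tau)}\rceil$, at a cost $C\lambda(\log J)/J\le C\lambda\ell^{-1/(5\tau)}$. The nonconstant Fourier coefficients of $f$ are at most $C\lambda$. For $1\le|j|\le J$, \eqref{eq:dioph} gives $|\E e^{ij\vartheta S_\ell}|=|\cos j\vartheta|^\ell\le e^{-c\sqrt\ell}$. Since $\ell^{1/(5\tau)}\ge h^3$, (i) follows.

(ii) The event confines $|z|^2+|\Gamma|^2+2|z||\Gamma|\cos(\chi-\vartheta S_\ell)$, for a fixed angle $\chi$, to an interval of length at most $4y\max(R,y)$. It is empty unless $\max(R,y)\le3\max(|z|,|\Gamma|)$. So the cosine lies in an interval of length at most $6/h^2$, and $\vartheta S_\ell$ lies in two arcs of length at most $C/h$. Majorize their indicator by an $h$-Lipschitz function of mean at most $C/h$, and apply (i).
\end{proof}

\begin{lem}\label{lem:LO}
Suppose that the pulses in~\eqref{eq:Gamma} contain $K/3$ disjoint segments, each of weight at least $w>0$. Then $\sup_z\PP(|z+\Gamma|\le3h^3w)\le C/h$.
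\end{lem}
\begin{proof}
In every second one of these segments, choose a time $j$ with $|u_j|\ge w/\ell$. The pairs $(\xi_{j-1},\xi_j)$ are disjoint. Condition on their sums and on all the other signs. This fixes every $S_i$, except $S_j$ at the chosen times where $\xi_{j-1}+\xi_j=0$. At such a time,
$$
u_je^{-i\vartheta S_j}=u_je^{-i\vartheta S_{j-1}}(\cos\vartheta-i\xi_{j-1}\sin\vartheta),
$$
and the signs $\xi_{j-1}$ remain independent and uniform. Outside an event of probability $e^{-cK}$, there are at least $cK$ such times. Theorem~\ref{thm:erdos} then gives the bound $Ch^3\ell/\sqrt K=C/h$.
\end{proof}

The last lemma turns a classical estimate into an operator estimate. Let $P$ be the indicator of $\{n:|n-\nb|\le\Delta_+\}$.

\begin{lem}\label{lem:wick}
Let $\Gamma$ be a complex random variable, and set $f(z)=\PP\big(\big|\,|z+\Gamma|-R\,\big|\le3\big)$. If $f(z)\le C/h$ for all $|z|\ge4h^2$, then $\|\E P[\Gamma]\|\le C'/h$.
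\end{lem}
\begin{proof}
We use the standard anti-Wick quantization $\AA(g)=\pi^{-1}\int g(z)D_z\ket0\bra0D_z^\dag\,d^2z$. It is order preserving, $\AA(1)=1$, and $D_\gamma^\dag\AA(g)D_\gamma=\AA(g(\cdot+\gamma))$. For radial $g$, $\AA(g)$ is diagonal with entries $\E g(\sqrt{G_n})$, where $G_n$ is a Gamma variable with mean and variance $n+1$.

If $|n-\nb|\le R$, Chebyshev's inequality gives $\PP(|\sqrt{G_n}-R|\le3)\ge\frac12$. Thus $P(\NN)\le2\AA(1_{||z|-R|\le3})$. With $Y=4h^2$, we obtain
$$
0\le B:=\E P[\Gamma]\le2\AA(f)\le C/h+2\AA(1_{|z|<Y}).
$$
Let $Q$ be the projector on $\{n<4Y^2\}$. For $n\ge4Y^2$ we have $\PP(G_n<Y^2)\le Y^{-2}$. Hence $\|(1-Q)B(1-Q)\|\le C/h$.

Markov's inequality gives $Q\le2\AA(1_{|z|^2\le8Y^2+2})$. Any Poisson law gives mass at most $(2\pi n)^{-1/2}$ to $n$. So any coherent state gives mass at most $C\Delta_+/R$ to the support of $P$, and
$$
\|QBQ\|\le\sup_\gamma\Tr(QP[\gamma])\le CY^2\Delta_+/R\le C/h .
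$$
As $B\ge0$, we have $\|B\|\le\|QBQ\|+\|(1-Q)B(1-Q)\|$.
\end{proof}

\section{A lower bound for all delayed feedback laws}\label{sec:lower}

\subsection{The associated classical problem}

The logarithmic potential of the arcsine law is given by the classical formula
\begin{equation}\label{eq:potential}
\E\log|1+x\cos\omega|=-\log2+e(x),\qquad
e(x)=\begin{cases}\log\big(1+\sqrt{1-x^2}\big),&0\le x\le1,\\ \log x,&x\ge1.\end{cases}
\end{equation}
The function $e$ is continuous and nonnegative, and vanishes only at $x=1$. The series
$$
\log(1+\cos\omega)=-\log2+2\sum_{j\ge1}(-1)^{j+1}\frac{\cos j\omega}{j}
$$
shows that the variance at $x=1$ is $\pi^2/3$. Moreover $\PP(|1+x\cos\omega|\le t)\le C\sqrt t$ for all $x$. So, for $x$ in a bounded interval, $\log|1+x\cos\omega|$ has uniformly exponential tails and a variance that is continuous in $x$.

Let $\UU$ be the set of nonincreasing functions $U:[0,\infty)\to[0,1]$ that equal $1$ on $[0,\Delta_-]$, are constant on $[\Delta_+,\infty)$, and satisfy $|U(\Delta)-U(\Delta')|\le|\log(\Delta/\Delta')|$. Define the Bellman operator
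$$
(\TT U)(\Delta)=\sup_{x\ge0}\ \E\,U\big(\min(\Delta,\Delta_+)\,|1+x\cos\omega|\big).
$$
Taking $x=0$ shows that $\TT U\ge U$, and it follows that $\TT$ maps $\UU$ into itself. By monotonicity,
\begin{equation}\label{eq:bellman}
\E\,U(|\Delta+x\cos\omega|)\le(\TT U)(|\Delta|)\qquad(\Delta\in\mathbb R,\ x\ge0).
\end{equation}
We set $U_0(\Delta)=\min\{1,(1-\log(\Delta/\Delta_-))_+\}$ and $U_r=\TT^rU_0$. When a function $U$ of the error is used as an observable, as in $U[\gamma]$, it stands for $n\mapsto U(|n-\nb|)$.

\subsection{The bound in closed loop}

\begin{thm}\label{thm:lower}
Assume~\eqref{eq:dioph}, (I1) and $d\ge(\log\nb)^{110\tau}$. Let $\varphi_0$ and $\bar\alpha\in(0,\infty]$ be arbitrary. At the horizons~\eqref{eq:horizon},
$$
\limsup_{\nb\to\infty}F_k^*\le\Phi(\zeta).
$$
\end{thm}

\begin{proof}
Call \emph{block} a set of $b=hK\ell$ consecutive steps. The proof uses three lemmas, established below.
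\begin{itemize}
\item Lemma~\ref{lem:quiet} shows that a segment of small weight, followed by a displacement, achieves at most one step of $\TT$.
\item Lemma~\ref{lem:block} selects in any block a time from which all open-loop continuations achieve at most one step of $\TT$.
\item Lemma~\ref{lem:classical} evaluates $U_r$.
\end{itemize}
By~\eqref{eq:param}, $b\le C(\log\nb)^{18+90\tau}\le d/\log\nb$. Put $\ d'=d-b$ and $r=\lfloor(k-b)/d'\rfloor+1$, so that $r=k/d+O(1)$.

Fix a feedback law. For $0\le i<r$, let $t_i$ be the time that Lemma~\ref{lem:block} selects in the block $[id',id'+b)$. Set $t_r=k$. We have $t_0=0$, because the first $d$ pulses vanish. For $0\le i<r$,
$$
id'\le t_i<id'+b\le t_{i+1}\le id'+d .
$$
All pulses up to time $id'+d$ are $\FF_{id'}$-measurable. So $t_i$, $t_{i+1}$ and the pulses between them are known at time $id'\le t_i$. By~\eqref{eq:predict} and Lemma~\ref{lem:block}, for every $U\in\UU$,
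$$
\E\Tr\big(\rho_{t_{i+1}}U[0]\big)\le\E\Tr\big(\rho_{t_i}(\TT U)[0]\big)+C/h .
$$
Since $\ket{\nb}\bra{\nb}\le U_0[0]$, iteration gives
$$
\E\bra{\nb}\rho_k\ket{\nb}\le\Tr(\rho_0U_r[0])+Cr/h\le U_r(\Delta_+)+\PP(X_0<\Delta_+)+Cr/h .
$$
The last two terms tend to zero, by (I1) and because $r=O(\log\nb)$. Lemma~\ref{lem:classical} bounds the first.
\end{proof}

Set $w_0=h^5/R$.

\begin{lem}\label{lem:quiet}
Let $u_0,\dots,u_{\ell-1}$ have weight $w\le1$, and put $\gamma=\sum_{j<\ell}u_je^{-i\vartheta S_j}$. Let $\Gamma\in\CC$ be deterministic, and assume that $w\le w_0$ or $|\Gamma|\ge h^3w$. Then, for every $U\in\UU$,
$$
\E\,U[\gamma+\Gamma e^{-i\vartheta S_\ell}]\le(\TT U)[0]+C/h .
$$
\end{lem}
\begin{proof}
The function $U$ is $\Delta_-^{-1}$-Lipschitz. By Lemma~\ref{lem:lip}, a change of $w_0$ in the argument changes $U[\cdot]$ by at most $3/h$. If $w\le w_0$, we may therefore replace the pulses by zero. So we assume $|\Gamma|\ge h^3w$, and distinguish three cases.

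\emph{Case $|\Gamma|\le w_0$.} The left side is at most $U[0]+6/h$, and $U\le\TT U$.

\emph{Case $|\Gamma|\ge4h^2$.} Since $|\gamma|\le1$, Lemma~\ref{lem:mix}(ii) with $y=4$ shows that $\gamma+\Gamma e^{-i\vartheta S_\ell}$ satisfies the hypothesis of Lemma~\ref{lem:wick}. As $U\le U(\infty)+P$, the left side is at most $U(\infty)+C/h$. Finally $U(\infty)\le\TT U$.

\emph{Case $w_0<|\Gamma|<4h^2$.} Put $x=2R|\Gamma|$ and $y=x/h^2$. We smooth $U$ at the scale $y$ by setting
$$
H(\Delta)=\max\big\{U(\max(\Delta,y)),\ \min\big(1,(2-\Delta/y)_+\big)\big\}.
$$
This function is nonincreasing and $y^{-1}$-Lipschitz, with values in $[0,1]$. It equals $U(\infty)$ beyond $16R$, and $U\le H\le U+1_{[0,2y]}$. Lemma~\ref{lem:lip} gives
$$
\|H[\gamma_1]-H[\gamma_2]\|\le Ch^2|\gamma_1-\gamma_2|/|\Gamma| .
$$
Deleting $\gamma$ thus costs at most $C/h$. Also, for each unit vector $\psi$, the map $\chi\mapsto\bra\psi H[\Gamma e^{-i\chi}]\ket\psi$ is $Ch^2$-Lipschitz. Lemma~\ref{lem:mix}(i) yields
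$$
\E\,U[\gamma+\Gamma e^{-i\vartheta S_\ell}]\le\E H[\Gamma e^{i\omega}]+C/h .
$$
By~\eqref{eq:twirl}, it remains to bound $\E H(|n-\nb|)$ when $n$ has law $p_\Gamma(\cdot|m)$, for each $m$.

If $|m-\nb|>\nb^{3/5}$, Chebyshev's inequality gives
$$
\PP(|n-\nb|\le16R)\le\frac{Ch^8(m+1)}{(m-\nb)^2}\le\frac Ch .
$$
Hence $\E H(|n-\nb|)\le U(\infty)+C/h$.

If $|m-\nb|\le\nb^{3/5}$, then $x_m=2|\Gamma|\sqrt m$ satisfies $h^5\le x/2\le x_m\le m^{2/3}$. The function $t\mapsto H(|t|)$ has total variation at most $2$. Proposition~\ref{prop:arcsine} then gives
$$
\E H(|n-\nb|)\le\E\,U(|m-\nb+x_m\cos\omega|)+\PP(|m-\nb+x_m\cos\omega|\le2y)+C/h .
$$
The first term is at most $(\TT U)(|m-\nb|)$ by~\eqref{eq:bellman}. The second is at most $C\sqrt{y/x_m}\le C/h$.
\end{proof}

\begin{lem}\label{lem:block}
To any pulses $u_0,\dots,u_{b-1}$ one can associate, measurably, a time $t<b$, equal to $0$ when all these pulses vanish, with the following property. For every $L\ge b$, every continuation $u_b,\dots,u_{L-1}$, every $U\in\UU$ and every state $\rho$,
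$$
\Tr\big(U[0]\,\KK_{u_{L-1}}\circ\dots\circ\KK_{u_t}(\rho)\big)\le\Tr\big((\TT U)[0]\,\rho\big)+C/h .
$$
\end{lem}
\begin{proof}
Cut the block into $hK$ segments and sort them into classes by weight. One class is $[0,w_0]$. The others are the nonempty sets $(2^j,2^{j+1}]\cap(w_0,\infty)$ with $2^j<R$, and the remaining half-line, where the weights exceed $R$. There are at most $h$ classes, so one of them contains at least $K$ segments. Take the lowest such class, and let $t$ be the start of its first segment. Shift time so that $t=0$. By~\eqref{eq:Gamma}, we must prove $\E\,U[\Gamma]\le(\TT U)[0]+C/h$.

\emph{The class lies in $[0,1]$.} Let $w$ be the weight of the first segment. Write $\Gamma=\gamma+\Gamma_2e^{-i\vartheta S_\ell}$, where $\gamma$ comes from that segment and
$$
\Gamma_2=\sum_{j\ge\ell}u_je^{-i\vartheta(S_j-S_\ell)}
$$
is independent of $\xi_0,\dots,\xi_{\ell-1}$. If $w\le w_0$, apply Lemma~\ref{lem:quiet} conditionally on $\Gamma_2$. Otherwise $K-1$ later segments have weight at least $w/2$. Lemma~\ref{lem:LO} gives $|\Gamma_2|\ge h^3w$ outside an event of probability $C/h$. Apply Lemma~\ref{lem:quiet} on the complement, and use $U\le1$ on that event.

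\emph{The class lies in $(1,\infty)$.} We show that, for every $z\in\CC$,
\begin{equation}\label{eq:hot}
\PP\big(\big|\,|z+\Gamma|-R\,\big|\le3\big)\le C/h .
\end{equation}
Lemma~\ref{lem:wick} then gives $\E\,U[\Gamma]\le U(\infty)+C/h$, which is enough.

For the top class, \eqref{eq:hot} follows from Lemma~\ref{lem:LO} with $w=R$. Otherwise the class is $(w,2w]$ with $w\ge1$. Let $a$ be the start of the middle segment of the class. Splitting $\Gamma$ into the contributions before, during and after that segment, we get
$$
|z+\Gamma|=\big|z'+\gamma+\Gamma_2e^{-i\vartheta(S_{a+\ell}-S_a)}\big|,\qquad z'=(z+\Gamma_1)e^{i\vartheta S_a},\qquad|\gamma|\le2w .
$$
The variables $z'$, $S_{a+\ell}-S_a$ and $\Gamma_2$ are independent. At least $K/3$ segments of the class lie on each side of the middle one. By Lemma~\ref{lem:LO}, $|z'|$ and $|\Gamma_2|$ both exceed $5h^2w$ outside an event of probability $C/h$. Lemma~\ref{lem:mix}(ii) with $y=5w\ge2w+3$ proves~\eqref{eq:hot}.
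\end{proof}

\begin{lem}\label{lem:classical}
If $k/d$ satisfies~\eqref{eq:horizon} and $r=k/d+O(1)$, then $\limsup U_r(\Delta_+)\le\Phi(\zeta)$.
\end{lem}
\begin{proof}
We may restrict the supremum in $\TT$ to $x\le6$. Indeed, for $x>6$ and $t\le2$, bounds on the arcsine density give
$$
\PP(|1+x\cos\omega|\le t)\le\frac{2t}{\pi\sqrt{27}}\le\frac t\pi\le\PP(1+\cos\omega\le t).
$$
So $x=1$ does at least as well for any nonincreasing $U$.

By dynamic programming, $U_r(\Delta_+)$ is the supremum of $\E\,U_0(e^{v_r})$ over predictable controls $x_i\in[0,6]$, where
$$
v_0=\log\Delta_+,\qquad v_i=\min(v_{i-1},v_0)+Y_i,\qquad Y_i=\log|1+x_i\cos\omega_i| ,
$$
and the $\omega_i$ are independent uniform angles. By induction, $v_r=v_0+\min_{0\le a<r}\sum_{i=a+1}^rY_i$.

Write $Y_i=-\log2+e(x_i)+\mu_i$, so that the $\mu_i$ are martingale differences. Put $\mu_i'=\mu_i$ if $e(x_i)\le r^{-1/4}$. Otherwise let $\mu_i'$ be a fresh copy of $\log(1+\cos\omega)+\log2$. Set $M_a=\mu_1'+\dots+\mu_a'$. The conditional variances of the $\mu_i'$ tend uniformly to $\pi^2/3$. By Theorem~\ref{thm:clt}, $M_r/(\pi\sqrt{r/3})$ converges in law to a standard normal variable, for any sequence of controls.

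With $\nu_i=e(x_i)+\mu_i-\mu_i'$,
$$
\sum_{i=a+1}^rY_i=-r\log2+M_r+(a\log2-M_a)+\sum_{i=a+1}^r\nu_i .
$$
Take $\lambda=r^{-1/3}$. If $e(x_i)\le r^{-1/4}$, then $\nu_i\ge0$. Otherwise the conditional expectation of $e^{-\lambda\nu_i}$ is at most $\exp(-\lambda r^{-1/4}+C\lambda^2)\le1$. Similarly, the conditional expectation of $e^{-\lambda(\log2-\mu_i')}$ is at most $1$. For each $a$, each of the last two terms is therefore below $-r^{2/5}$ with probability at most $\exp(-r^{1/15})$. A union bound over $a$ shows that, with probability $1-o(1)$,
$$
v_r\ge\log\Delta_+-r\log2+M_r-2r^{2/5}.
$$
Now $U_0(e^{v_r})$ vanishes unless $v_r\le1+\log\Delta_-$. Also $\log(\Delta_+/\Delta_-)=\log\Delta_0-O(\log\log\nb)$, and $r\asymp\log\nb$. Hence
$$
\E\,U_0(e^{v_r})\le\PP\big(M_r\le r\log2-\log\Delta_0+o(\sqrt r)\big)+o(1).
$$
By~\eqref{eq:horizon}, $r\log2-\log\Delta_0=(\zeta+o(1))\pi\sqrt{r/3}$, so the right side tends to $\Phi(\zeta)$.
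\end{proof}

\begin{rem}
The measurement enters the proof only through~\eqref{eq:predict}. Theorem~\ref{thm:lower} therefore remains true if outcomes are lost or misread, and if the controller may retune $\varphi_0$ before each atom, even without delay.
\end{rem}

\section{A matching feedback scheme}\label{sec:upper}

\subsection{The scheme}

We take $\varphi_{\nb}=\pi/4$, as in the simulations of~\cite{AMR}, and we may assume $\bar\alpha<\infty$. Put
$$
W=\Delta_0\log\nb,\qquad n_0=\lceil W^{2\tau}\log^2\nb\rceil .
$$
Time is divided into rounds of $n_0+d$ steps. From the first $n_0$ outcomes of a round, the controller computes the maximum likelihood estimate $\hat m$ of the photon number, among the values $|n-\nb|\le W$. At the first step of the next round, it applies a pulse with an independent uniform phase and modulus
\begin{equation}\label{eq:law}
\min\Big\{\bar\alpha,\ \frac{|\hat m-\nb|}{2\sqrt{\hat m}}\Big\}.
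\end{equation}
All other pulses vanish. This law respects the delay. When the bound $\bar\alpha$ is inactive, it realizes the optimal choice $x=1$ in~\eqref{eq:potential}.

\subsection{Optimality in closed loop}

\begin{thm}\label{thm:upper}
Assume~\eqref{eq:dioph}, (I2), $\varphi_{\nb}=\pi/4$ and $d\ge\Delta_0^{2\tau}(\log\nb)^{2\tau+3}$. For any $\bar\alpha>0$, at the horizons~\eqref{eq:horizon}, the feedback~\eqref{eq:law} satisfies
$$
\liminf_{\nb\to\infty}\E\bra{\nb}\rho_k\ket{\nb}\ge\Phi(\zeta).
$$
\end{thm}

\begin{proof}
The record determines the moduli of the pulses. After averaging over its phase, a pulse acts on the diagonal of the state by the kernel $p_\gamma$, by~\eqref{eq:twirl}. An outcome multiplies the $n$-th diagonal entry of the unnormalized state by $\cos^2\varphi_n$ or $\sin^2\varphi_n$. These are the forward equations of a classical hidden Markov model. In that model, round $j$ has a photon number $m_j$, its outcomes are conditionally independent, and the pulses move $m_j$ according to $p_\gamma$. Thus
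$$
\E\bra{\nb}\rho_k\ket{\nb}=\PP(m_r=\nb),\qquad r=\Big\lfloor\frac{k-1}{n_0+d}\Big\rfloor=\frac kd+O(1),
$$
where we used $n_0\le2d/\log\nb$.

For distinct $n,n'$ within $W$ of $\nb$, the Bhattacharyya coefficient of the two outcome laws is
$$
\max\big\{|\cos((n-n')\vartheta)|,\ |\sin((n+n'-2\nb)\vartheta)|\big\}\le1-cW^{-2\tau},
$$
by~\eqref{eq:dioph}. If $|m_j-\nb|\le W$, the estimate is therefore wrong with probability at most $(2W+1)e^{-c\log^2\nb}$. Up to an error $o(1)$, we may assume that $\hat m=m_j$ until the chain leaves this window.

The resulting Markov chain is absorbed at $\nb$. Put $X_j=|m_j-\nb|$, $L=h^{15}$ and $r'=r-\lceil(\log\nb)^{1/4}\rceil$. Two lemmas complete the proof.
\begin{itemize}
\item By Lemma~\ref{lem:descent}, $X_j$ falls below $L$ by round $r'$ with probability at least $\Phi(\zeta)-o(1)$.
\item By Lemma~\ref{lem:end}, it then reaches $0$ in the remaining rounds with probability $1-o(1)$. \qedhere
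\end{itemize}
\end{proof}

\begin{lem}\label{lem:descent}
With probability at least $\Phi(\zeta)-o(1)$, there is $j\le r'$ such that $X_j<L$ and $X_0,\dots,X_j\le W$.
\end{lem}
\begin{proof}
While $L\le X_j\le W$, put $g_j=\min(1,2\bar\alpha\sqrt{m_j}/X_j)$. From the first exit from $[L,W]$ onwards, put $g_j=1$. Before the exit, Proposition~\ref{prop:arcsine} applies with $x=g_jX_j\ge L$, and its error is $Ch^{-3}$. The quantile function of $\cos\omega$ is $\pi$-Lipschitz. By quantile coupling, we can thus build the chain from independent uniform angles $\omega_j$ in such a way that
$$
X_{j+1}=X_j\,\big|1+g_j\cos\omega_j+O(h^{-3})\big|
$$
with conditional probability at least $1-Ch^{-3}$. Also $1+g_j\cos\omega_j\ge h^{-2}$ with conditional probability at least $1-C/h$.

Let $Z_j=\prod_{i<j}(1+g_i\cos\omega_i)$. Since $r/h\to0$, with probability $1-o(1)$ we have
\begin{equation}\label{eq:coupling}
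X_j\le2X_0Z_j\quad\text{for all $j\le r$, up to and including the exit time.}
\end{equation}

Fix a large $B$. The process $Z_j$ is a nonnegative martingale of mean $1$. So, outside an event of probability at most $1/B+\PP(X_0>B\Delta_0)$, we have $X_0\le B\Delta_0$ and $\sup_jZ_j\le B$. On this event and on~\eqref{eq:coupling}, $X_j\le2B^2\Delta_0<W$. The exit can then only be downwards. Since $\Delta_0\le R$, we also have $g_j\ge c_B>0$.

By~\eqref{eq:potential}, it follows that $\log Z_j\le-2c_B'j+M_j$ for $j\le r$, where $c_B'>0$ and $M_j$ is a martingale with bounded conditional variances. Kolmogorov's inequality on dyadic intervals gives a $j_0$, independent of $\nb$, such that $M_j\le c_B'j$ for all $j\ge j_0$ with probability at least $1-1/B$. Increasing $j_0$, we get $2X_0Z_j\le\bar\alpha R$, and hence $g_j=1$, for $j_0\le j\le r$. Therefore
$$
\log(2X_0Z_{r'})\le\log(2B^2\Delta_0)+\sum_{j_0\le j<r'}\log(1+\cos\omega_j).
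$$
The summands are independent, with mean $-\log2$ and variance $\pi^2/3$. Both $\log L$ and $r-r'$ are $o(\sqrt r)$. By the central limit theorem and~\eqref{eq:horizon}, the right side is below $\log L$ with probability tending to $\Phi(\zeta)$. In that case, \eqref{eq:coupling} forces an exit by round $r'$. Let $B\to\infty$ and use (I2).
\end{proof}

\begin{lem}\label{lem:end}
From any $X<L$, the chain reaches $0$ within $(\log\nb)^{1/4}$ rounds, without exceeding $L^2$, with probability $1-o(1)$, uniformly in $X$.
\end{lem}
\begin{proof}
For $1\le X\le L^2$ the bound $\bar\alpha$ is inactive, so $x=X$ in Proposition~\ref{prop:arcsine}. Let $X'$ be the next value. The ratio $X'/X$ has a bounded second moment, and its law approaches that of $1+\cos\omega$ as $X$ grows. Since $\E\sqrt{1+\cos\omega}=2\sqrt2/\pi<0.95$, there is a constant $X_*$ such that
$$
\E\sqrt{X'}\le0.95\sqrt X\qquad(X_*\le X\le L^2).
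$$
For $1\le X<X_*$ we have $\E\sqrt{X'}\le C$ and $\PP(X'=0)\to J_X(X)^2$. This limit is positive, because the first positive zero of $J_X$ exceeds $X$.

Set $V(X)=\sqrt X+B\,1_{X>0}$, with $B$ a large constant. The two estimates give $\E V(X')\le(1-c)V(X)$ for $0\le X\le L^2$. By optional stopping, the chain exceeds $L^2$ with probability at most $(\sqrt L+B)/L$. It remains in $[1,L^2]$ for $j$ rounds with probability at most $(1-c)^j(\sqrt L+B)$. Both bounds tend to zero for $j=\lfloor(\log\nb)^{1/4}\rfloor$.
\end{proof}

\begin{cor}\label{cor}
Assume~\eqref{eq:dioph}, (I1), (I2), $\varphi_{\nb}=\pi/4$ and $d\ge\Delta_0^{2\tau}(\log\nb)^{2\tau+3}$. For every $\bar\alpha\in(0,\infty]$, $F_k^*\to\Phi(\zeta)$ at the horizons~\eqref{eq:horizon}. In particular, for the coherent state $D_R\ket0$ and $F\in(0,1)$, the least $k$ with $F_k^*\ge F$ is given by~\eqref{eq:intro}.
\end{cor}
\begin{proof}
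Since $\Delta_0\ge\nb^\epsilon$, both theorems apply. The second claim follows because $F_k^*$ is nondecreasing in $k$.
\end{proof}

\begin{rem}
The model of~\cite{AMR} is truncated at $n^{\max}$ photons. For finite $\bar\alpha$, the truncated displacements converge strongly to $D_u$, uniformly in $|u|\le\bar\alpha$. For fixed $\nb$, $d$ and $k$, the optimal fidelity of the truncated model therefore tends to $F_k^*$ as $n^{\max}\to\infty$. So for bounded pulses, Theorem~\ref{thm:lower} and Corollary~\ref{cor} also hold in that model, provided $n^{\max}$ grows fast enough with $\nb$ and $d$.
\end{rem}

\section{Conclusion}

For a Diophantine phase shift, large targets and delays above a power of $\log\nb$, no predictor can remove the slowdown observed in~\cite{AMR}. Each bit of the initial photon number error, up to the scale $\sqrt{\nb}$, costs a full delay. Under the assumptions of Corollary~\ref{cor}, the delay leaves enough time to count the photons. One bounded pulse per delay is then optimal, up to $o(d\sqrt{\log\nb})$ atoms.

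The results are asymptotic, and the exponent $110\tau$ has not been optimized. They give no numerical bound for the values $\nb=3$, $d=5$ simulated in~\cite{AMR}. For delays between a power of $\log\nb$ and about $\Delta_0^{2\tau}$, we have proved only the lower bound. Finding the optimal time in that range, where counting the photons may be slower than the loop, remains open.

\appendix

\section{Three results from probability theory}

The constants in this appendix are absolute. The three statements are taken from~\cite[Chapter 5]{petrov}, \cite{erdos} and~\cite[Chapter 3]{HH}, respectively.

\begin{thm}[Esseen's smoothing inequality]\label{thm:esseen}
Let $F$ and $G$ be distribution functions with characteristic functions $f$ and $g$. For every $T>0$,
$$
\sup_t|F(t)-G(t)|\le C\int_{-T}^T\frac{|f(t)-g(t)|}{|t|}\,dt+C\sup_{|t-t'|\le C/T}|G(t)-G(t')| .
$$
\end{thm}

\begin{thm}[Littlewood--Offord--Erd\H{o}s]\label{thm:erdos}
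Let $z_1,\dots,z_n$ be complex numbers of modulus at least $1$, and let $\xi_1,\dots,\xi_n$ be independent uniform signs. For $t\ge1$, the sum $\sum_j\xi_jz_j$ lies in any given disc of radius $t$ with probability at most $Ct/\sqrt n$.
\end{thm}

\begin{thm}[Martingale central limit theorem]\label{thm:clt}
For each $r$, let $\mu_{r,1},\dots,\mu_{r,r}$ be martingale differences, with fourth moments bounded uniformly in both indices. Suppose that the average of their conditional variances converges in probability to a constant $\sigma^2>0$. Then $(\sigma\sqrt r)^{-1}\sum_i\mu_{r,i}$ converges in law to a standard normal variable.
\end{thm}

\end{document}
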